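# Minimax Regret for the Bandit Problem with High-dimensional Covariates and Many Competitive Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic bandit problem with $l$ arms, $N$ visits and $p$ bounded covariates, in which each arm has its own $q$-sparse coefficient vector of bounded $\ell_1$ norm. Following Qian, Ing and Liu (2024), we impose no margin condition and require a sparse eigenvalue of at least $c_*$ on the region where each arm is optimal. The optimal arm is assumed to be almost surely unique. We show that the minimax regret has order

$$\sqrt{lqN\log p}\;\min\big\{l^{1/2},\ (l/c_*)^{1/4},\ (q/c_*)^{1/2}\big\}.$$

The result is sharp up to constants when the first or third term is smallest, and up to a factor $(\log l)^{1/4}$ otherwise. It holds when $c_*$ is below an absolute constant, $p$ exceeds a fixed power of $lq$, $N\ge l^2q^2\log p$, and $\log N=O(\log p)$. Thus the regret grows as $l^{3/4}$ over an intermediate range of $l$, and it is linear in the sparsity once $l\ge q^2/c_*$. The lower bound uses instances in which all arms are equally likely to be optimal. The upper bound is attained by a multi-stage algorithm that knows $q$ and $c_*$ and is not computationally efficient.

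**Key Words:** contextual bandits, Maurey sparsification, minimax lower bound, randomized allocation, sparse eigenvalue

## 1. Introduction

A personalized service often has both a long description of each user and a long list of possible decisions. A clinic may match genetic profiles to many treatments, and a website may match browsing records to many articles. In the multi-armed bandit problem with covariates, users arrive one at a time, an arm is chosen for each, and only the reward of that arm is seen. The loss relative to always choosing the best arm for each user is the regret. This paper asks how the smallest possible regret depends jointly on the number of arms and the number of relevant covariates.

Results for linear rewards with arm-specific coefficients fall into two groups. The first concerns problems with a margin, where the two best arms are rarely close. Regret of logarithmic or polylogarithmic order in $N$ was obtained by Goldenshluger and Zeevi (2013) in fixed dimension and by Bastani and Bayati (2020) under sparsity. Liu and Song (2025) gave nearly sharp rates for log-concave covariates, with a lower bound for two arms.

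The second group dispenses with the margin. Qian, Ing and Liu (2024), abbreviated QIL below, assume that each competitive arm is optimal with probability greater than $c_1$. They also assume that the covariates have a sparse eigenvalue greater than $c_*$ on that arm's competitive region. With the constants in their Remark 4, the main term of their regret bound has order $c_1^{-3}c_*^{-1}q\sqrt{N\log(p\vee N)}$. Their lower bound is $\sqrt N$, and their Remark 6 asks for matching bounds in the sparsity. A different bound, $l\sqrt{qN\log(p\vee N)}$, follows from the SquareCB algorithm of Foster and Rakhlin (2020) without any eigenvalue condition.

For a fixed number of arms, the second bound already shows that $\sqrt q$ is attainable. The harder question is what the eigenvalue condition gains when many arms compete. If all arms are equally often optimal, an oracle gives each of them about $N/l$ observations with a nondegenerate design. These yield a prediction error of order $\sqrt{lq\log p/N}$, which suggests a regret of order $\sqrt{lqN\log p}$.

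In this paper we show that this rate is unattainable in general, and we identify the correct one. *There are three contributions.*

First, we prove a lower bound with the three regimes displayed in the abstract (Theorem 2). It requires a small $c_*$, a dimension polynomially large in $lq$, and $N\ge l^2q^2\log p$. The instances satisfy Assumptions 1–3 of QIL with any $c_1<1/l$. The bound holds even if the sparsity and the covariate distribution are known.

Second, we give an algorithm with a corresponding upper bound when the optimal arm is almost surely unique (Theorem 1). It needs no forced sampling, no lower bound on the probabilities of the competitive regions, and no gap for the other arms. It does require enumeration over sparse vectors.

Third, the two bounds determine how far the regret bound of QIL can be improved (Corollary 1). Fix a small $c_*$ and allow a factor $(\log l)^{1/4}$. Then a uniform bound of order $l^xq^y\sqrt{N\log(p\vee N)}$ is attainable in our class exactly when

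$$x\ge 1/2,\qquad y\ge 1/2,\qquad 2x+y\ge 2.$$

In particular, one can have square-root dependence on the number of arms or on the sparsity, but not on both.

Several related results concern other settings. Ren and Zhou (2024) obtain the rate $\sqrt{qN}$, up to logarithms and factors depending on the number of arms, for sub-Gaussian covariate vectors under a diversity condition. Wang et al. (2020) obtain it for a shared coefficient vector with independent arm features. Lee, Hwang and Oh (2025) assume compatibility only for the optimal arm, together with a margin. Flynn, Olkhovskaya and Rognon-Vael (2025) prove lower bounds for sparse models with arm-dependent features by reduction to classical bandits. To our knowledge, neither the exponent $3/4$ nor the transition at $l=q^2/c_*$ has appeared before.

Our algorithm uses four established tools:

- inverse-gap randomization (Abe and Long, 1999; Foster and Rakhlin, 2020);
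- defensive forecasting (Vovk, Takemura and Shafer, 2005);
- exponential weights and sleeping experts (Freund et al., 1997; Cesa-Bianchi and Lugosi, 2006);
- Maurey's sparsification (Pisier, 1981).

The lower bound uses the principle that a very sparse signal is about as hard to detect as to locate (Ingster, Tsybakov and Verzelen, 2010). Marinov and Zimmert (2021) used this principle for model selection in contextual bandits.

Section 2 gives the setting and the hard example. Sections 3 and 4 describe the algorithm and its reward estimates. Section 5 states the regret bounds, and Section 6 discusses their limits. All proofs are in the Supplement.

Throughout, $n$ indexes visits, $i$ arms and $k$ stages. We write $[M]=\{1,\dots,M\}$, $p_N=p\vee N$, $L=\log p_N$ and $H=qL$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. Setting for sparse linear bandits with many arms

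Let $l\ge2$, $1\le q\le p$ and $N\ge l\vee3$. At visit $n$ the agent sees $\mathbf X_n\in[-1,1]^p$, chooses $I_n\in[l]$, and observes $Y_{I_n,n}$, where

$$Y_{i,n}=f_i(\mathbf X_n)+\varepsilon_{i,n},\qquad f_i(\mathbf x)=\mathbf x^T\boldsymbol\beta_i .$$

The choice may depend on the past, on $\mathbf X_n$ and on independent randomization. The vectors $(\mathbf X_n,\varepsilon_{1,n},\dots,\varepsilon_{l,n})$ are i.i.d., and $\mathrm E(e^{v\varepsilon_{i,n}}\mid\mathbf X_n)\le e^{v^2/2}$ for all $v\in\mathbb R$. Each $\boldsymbol\beta_i$ lies in

$$\Theta=\{\boldsymbol\beta\in\mathbb R^p:\ \|\boldsymbol\beta\|_0\le q,\ \|\boldsymbol\beta\|_1\le1\}.$$

This is the model of QIL with its three scale constants set to one.

### 2.1. Definitions and assumptions

The competitive region of arm $i$ is $\mathcal T_i=\{\mathbf x:f_i(\mathbf x)>\max_{j\ne i}f_j(\mathbf x)\}$. Call the arm *competitive* if $P(\mathbf X\in\mathcal T_i)>0$, and in that case put $\Sigma_i=\mathrm E(\mathbf X\mathbf X^T\mid\mathbf X\in\mathcal T_i)$. Fix $0<c_*\le1$.

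**Assumption 1.** (Unique optimal arm) $\sum_iP(\mathbf X\in\mathcal T_i)=1$.

**Assumption 2.** (Sparse eigenvalue) Every competitive arm satisfies $\mathbf v^T\Sigma_i\mathbf v\ge c_*\|\mathbf v\|_2^2$ whenever $\|\mathbf v\|_0\le2q$.

Assumption 2 is the part of QIL's Assumption 3 that concerns competitive arms, taken at order $2q$. As in their paper, no upper sparse eigenvalue is assumed. The exclusion of ties in Assumption 1 is an addition to their conditions. Let $\mathcal P$ be the class of instances satisfying both assumptions.

### 2.2. Algorithm evaluation

The cumulative regret and the minimax regret are

$$R_N=\sum_{n=1}^N\Big\{\max_if_i(\mathbf X_n)-f_{I_n}(\mathbf X_n)\Big\},\qquad \mathcal R_N=\inf_{\text{algorithms}}\ \sup_{\mathcal P}\ \mathrm E(R_N).$$

We compare them with the rates

$$\underline\Psi=\sqrt{lqN\log p}\,\min\Big\{l^{1/2},\Big(\frac l{c_*}\Big)^{1/4},\Big(\frac q{c_*}\Big)^{1/2}\Big\},$$

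$$\Psi=\sqrt{lqNL}\,\min\Big\{l^{1/2},\Big(\frac{l\log l}{c_*}\Big)^{1/4},\Big(\frac q{c_*}\Big)^{1/2}\Big\}.\tag{1}$$

### 2.3. A hard example

For a sufficiently small absolute constant $c_0$ and a sufficiently large absolute constant $C_0$, suppose that

$$c_*\le c_0,\qquad p\ge(lq)^{C_0},\qquad N\ge l^2q^2\log p.\tag{2}$$

Set

$$\rho=\sqrt{1000c_*},\qquad m=\min\{q,\lceil\rho\sqrt l\rceil\},\qquad d=\lfloor q/m\rfloor,\qquad M=\lfloor p^{1/4}\rfloor,$$

$$\vartheta^2=\frac{l\log M}{2400^2N}\min\Big\{\frac1{\rho^2},\frac l{m^2}\Big\},\qquad\Delta=\vartheta m\sqrt d.\tag{3}$$

*Covariates.* Each user has the following mutually independent latent variables:

- labels $S_i$, uniform on $[l]$, for $i\in[l]$;
- uniform signs $Z_{iub}\in\{-1,1\}$, for $(i,u,b)\in[l]\times[d]\times[M]$;
- a vector $\boldsymbol\xi$, uniform on $[-1,1]^p$.

Index $l^2dmM^2\le p$ of the coordinates by $(i,\sigma,u,b,v,j)\in[l]\times[l]\times[d]\times[M]\times[m]\times[M]$, and put

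$$X_{(i,\sigma,u,b,v,j)}=\tfrac12\,1\{S_i=\sigma\}Z_{iub}+\tfrac\rho2\,\xi_{(i,\sigma,u,b,v,j)}.$$

Each remaining coordinate of $\mathbf X$ is $\rho/2$ times the corresponding coordinate of $\boldsymbol\xi$.

*Coefficients.* Arm $i$ has an unknown parameter $\theta_i$. It consists of a label $\sigma_i\in[l]$, blocks $b_{iu}\in[M]$ and positions $j_{iuv}\in[M]$, for $u\in[d]$ and $v\in[m]$. The vector $\boldsymbol\beta_i$ equals $2\vartheta$ at the $dm$ coordinates $(i,\sigma_i,u,b_{iu},v,j_{iuv})$ and vanishes elsewhere. Thus $f_i(\mathbf X)=F_i+G_i$, where

$$F_i=\vartheta m\,1\{S_i=\sigma_i\}\sum_{u}Z_{iub_{iu}},\qquad G_i=\vartheta\rho\sum_{u,v}\xi_{(i,\sigma_i,u,b_{iu},v,j_{iuv})}.$$

Rewards take the values $\pm1$ with these means. By Hoeffding's lemma, the errors satisfy the sub-Gaussian condition. We call arm $i$ *active* for a user if $S_i=\sigma_i$.

Let $\mathcal P_0$ be the resulting finite family. All its members have the same covariate distribution.

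**Proposition 1.** *Under (2), $\mathcal P_0\subset\mathcal P$. Every member of $\mathcal P_0$ satisfies $P(\mathbf X\in\mathcal T_i)=1/l$ and $\lambda_{\min}(\Sigma_i)>c_*$ for all $i$. Moreover,*

$$\vartheta md\le\frac14,\qquad \mathrm E\max_iF_i\ge\frac\Delta{60},\qquad \mathrm E\max_i|G_i|\le\frac\Delta{600},\qquad N\Delta\ge c\,\underline\Psi.\tag{4}$$

Here is an informal account of the example. To earn a reward of order $\Delta$, the agent must discover the labels $\sigma_i$. A typical arm is chosen $N/l$ times, and the agent has two ways to learn its label.

1. It can search for a nonzero coordinate through $G_i$. This fails if $(N/l)\vartheta^2\rho^2$ is small compared with $\log p$.
2. It can search for a block through $F_i$, with about $N/l^2$ observations for each candidate label. This fails if $(N/l^2)\vartheta^2m^2$ is small compared with $\log p$.

The two restrictions agree at $m\approx\rho\sqrt l$, which gives the exponent $3/4$. The constraints $1\le m\le q$ give the two outer regimes.

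## 3. A multi-stage algorithm with arm-specific stages

The algorithm has tuning parameters $\tau\ge0$ and $\gamma>0$. Define

$$\kappa=\frac{c_*}{2q},\qquad K=\Big\lfloor\log_4\Big(1+\frac{\kappa N}{lH}\Big)\Big\rfloor,\qquad r_k=100\cdot2^{-k},\qquad\tau_k=3^{K-k}\tau$$

for $0\le k\le K$. Since $4^{K+1}>\kappa N/(lH)$,

$$r_K^2\le8\cdot10^4\,\frac{lq^2L}{c_*N}.\tag{5}$$

Let $\mathcal N$ be a $1/N$-net of $\Theta$, and let $\mathcal V$ be a $1/N$-net of $\{\mathbf v:\|\mathbf v\|_1=1,\|\mathbf v\|_0\le2q\}$. Both nets are taken in the $\ell_1$ norm and are contained in the sets they cover. The volume bound allows $|\mathcal N|\le(3pN)^q$ and $|\mathcal V|\le(3pN)^{2q}$, so $\log|\mathcal N|\le3H$ and $\log|\mathcal V|\le6H$.

Write $\mathcal B_{i,n}=\{s<n:I_s=i\}$. The following score measures how much the current user would add in directions that arm $i$ has sampled poorly:

$$z_{i,n}=\frac{\sum_{\mathbf v\in\mathcal V}(\mathbf v^T\mathbf X_n)^2\exp\{-\sum_{s\in\mathcal B_{i,n}}(\mathbf v^T\mathbf X_s)^2\}}{\sum_{\mathbf v\in\mathcal V}\exp\{-\sum_{s\in\mathcal B_{i,n}}(\mathbf v^T\mathbf X_s)^2\}}\in[0,1].\tag{6}$$

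Each arm moves through the stages at its own pace. Its accumulated score and its stage at visit $n$ are

$$\Phi_{i,n}=H+\sum_{s\in\mathcal B_{i,n}}z_{i,s},\qquad k_{i,n}=\min\{K,\lfloor\log_4(\Phi_{i,n}/H)\rfloor\}.$$

**Algorithm 1** Stage-wise bonuses with randomized allocation.

At each visit $n$, perform the following steps. In Steps 1–3, treat every arm $i$ and write $k=k_{i,n}$.

1. If this is the first visit at which arm $i$ is in stage $k$, fit a pilot to the arm's earlier forecasts:
$$\tilde{\boldsymbol\beta}_{i,k}\in\arg\min_{\boldsymbol\beta\in\Theta}\sum_{s\in\mathcal B_{i,n}}(\mathbf X_s^T\boldsymbol\beta-\hat y_{i,s})^2.$$
2. Observe $\mathbf X_n$, obtain the forecast $\hat y_{i,n}\in[-1,1]$ from Algorithm 2, and set
$$\hat f_{i,n}=\max\{\hat y_{i,n},\ \mathbf X_n^T\tilde{\boldsymbol\beta}_{i,k}-r_k\}\in[-1,1].$$
3. Set the bonus $B_{i,n}=\tau_kz_{i,n}/\kappa$ if $k<K$, and $B_{i,n}=\tau$ if $k=K$. Put $U_{i,n}=\hat f_{i,n}+B_{i,n}$.
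4. Let $\hat I_n$ maximize $U_{i,n}$. Choose each $i\ne\hat I_n$ with probability
$$p_{n,i}=\frac1{l+\gamma(U_{\hat I_n,n}-U_{i,n})},$$
and choose $\hat I_n$ with the remaining probability. Pass the reward to Algorithm 2.

The bonus need not cover the estimation error for any particular user. Assumption 2 ensures that its average over $\mathcal T_i$ is at least $\tau_k$, although $\mathcal T_i$ is unknown. The bonus therefore pays for underestimation up to $\tau_k$, and the randomization pays for the excess.

## 4. Reward estimation

To control that excess, we need forecasts whose large errors are rarer than a bound on squared error alone would imply. Let $\phi_t(x)=\operatorname{sign}(x)(|x|-t)_+$ be soft thresholding.

For each arm, we combine a finite set of experts. Expert $a$ has a prior weight $\pi_a$ and a tolerance $t_a$. When it is awake, it offers a prediction $g_{a,n}\in[-1,1]$. There are two kinds.

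*Global experts.* Each $\boldsymbol\beta\in\mathcal N$ gives an expert that is always awake and predicts $\mathbf X_n^T\boldsymbol\beta$. Its tolerance is $0$ and its prior weight is $1/(2|\mathcal N|)$.

*Local experts.* For each stage with $0<\tau_k<2r_k$, put

$$s_k=\big\lceil8(r_k/\tau_k)^2\log(16^{K-k}l^2)\big\rceil.$$

Let $\mathcal U_k$ be the set of averages of $s_k$ vectors from $\{\mathbf 0,\pm r_k\mathbf e_1,\dots,\pm r_k\mathbf e_p\}$, with repetition allowed, where the $\mathbf e_j$ are the coordinate vectors. Each $\mathbf u\in\mathcal U_k$ gives an expert that is awake while the arm is in stage $k$. It predicts $\mathbf X_n^T(\tilde{\boldsymbol\beta}_{i,k}+\mathbf u)$, truncated to $[-1,1]$. Its tolerance is $\tau_k/2$ and its prior weight is $1/(2N|\mathcal U_k|)$.

The prior weights sum to at most one because $K+1\le N$.

**Algorithm 2** Forecasting with tolerances, for arm $i$.

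1. Initialize $w_a=\pi_a$ for every expert.
2. At visit $n$, let $\hat y_{i,n}$ be the smallest $y\in[-1,1]$ such that
$$\sum_{a\text{ awake}}w_a\,\phi_{t_a}(g_{a,n}-y)=0.\tag{7}$$
3. Put $h_{a,n}=\phi_{t_a}(g_{a,n}-\hat y_{i,n})$ if $I_n=i$ and $a$ is awake, and $h_{a,n}=0$ otherwise. Multiply $w_a$ by
$$\exp\{h_{a,n}(Y_{i,n}-\hat y_{i,n})/10-9h_{a,n}^2/200\}.$$

The left side of (7) is continuous, nonnegative at $y=-1$ and nonpositive at $y=1$. Hence the forecast is well defined.

## 5. Understanding the optimal regret

### 5.1. Outline of the analysis

There are four main steps. The first three concern Algorithm 1 on an arbitrary member of $\mathcal P$.

The first step controls the forecasts and the pilots.

**Proposition 2.** *For each arm $i$ there is an event $\mathcal G_i$, of probability at least $1-2N^{-3}$, on which*

$$\sum_{n:I_n=i}\{f_i(\mathbf X_n)-\hat f_{i,n}\}^2\le1200H$$

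*and $\|\tilde{\boldsymbol\beta}_{i,k}-\boldsymbol\beta_i\|_1\le r_k$ for every stage $k$ that the arm reaches.*

The second step controls the excess underestimation

$$e_{i,n}=\big(f_i(\mathbf X_n)-\hat f_{i,n}-\tau_{k_{i,n}}\big)_+ .$$

Once the pilot is close in $\ell_1$, a correction with only $s_k$ terms describes its large errors.

**Proposition 3.** *Let $\tau>0$. On $\mathcal G_i$,*

$$\sum_{n:I_n=i}e_{i,n}^2\le C\Big\{\frac{r_K^2L\log l}{\tau^2}+\frac{N\tau^2}{l^2}\Big\}.$$

*If $\tau\ge2r_K$, the sum is zero on $\mathcal G_i$.*

The third step converts these errors into regret.

**Proposition 4.** *With $D=\mathrm E\sum_ne_{I_n,n}^2$,*

$$\mathrm E(R_N)\le\frac{2lN}\gamma+\frac{\gamma D}4+17N\tau+35\sqrt{lNH}.$$

The fourth step shows that no algorithm can collect much of the reward carried by the $F_i$ in Section 2.3. Write $F_{i,n}$ and $G_{i,n}$ for the values at visit $n$.

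**Proposition 5.** *Assume (2), and draw all components of $\theta_1,\dots,\theta_l$ independently and uniformly. Then every algorithm satisfies*

$$\mathrm E\sum_{n=1}^NF_{I_n,n}\le\frac{N\Delta}{200}.$$

### 5.2. Upper and lower bounds on the regret

#### 5.2.1. Upper bound

Take $\gamma=lN/\Psi$. Take $\tau=0$ if the first term attains the minimum in (1), and $\tau=600\Psi/N$ otherwise.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with these parameters satisfies*

$$\mathrm E(R_N)\le C\sqrt{lqN\log p_N}\,\min\Big\{l^{1/2},\Big(\frac{l\log l}{c_*}\Big)^{1/4},\Big(\frac q{c_*}\Big)^{1/2}\Big\}.$$

The first term recovers the known SquareCB rate. The other two quantify the benefit of the eigenvalue condition. The bound has no additive initial cost and does not involve $c_1$.

#### 5.2.2. Lower bound

**Theorem 2.** *Assume (2). For every algorithm, some member of $\mathcal P_0$ has*

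$$\mathrm E(R_N)\ge c\sqrt{lqN\log p}\,\min\Big\{l^{1/2},\Big(\frac l{c_*}\Big)^{1/4},\Big(\frac q{c_*}\Big)^{1/2}\Big\}.$$

### 5.3. Joint dependence on arms and sparsity

**Corollary 1.** *(a) Assume (2) and $N\le p^A$ for a fixed $A\ge1$. Then $\mathcal R_N/\sqrt{N\log p}$ has the following order, with constants depending only on $A$.*

| Range of $l$ | Order | Accuracy |
|---|---|---|
| $l\le1/c_*$ | $l\,q^{1/2}$ | constant factor |
| $1/c_*<l<q^2/c_*$ | $l^{3/4}q^{1/2}c_*^{-1/4}$ | factor $(\log l)^{1/4}$ |
| $l\ge q^2/c_*$ | $l^{1/2}q\,c_*^{-1/2}$ | constant factor |

*(b) Fix $c_*\le c_0$ and real numbers $x,y$. The ratio*

$$\frac{\mathcal R_N}{l^xq^y(\log l)^{1/4}\sqrt{N\log p_N}}$$

*is bounded over all $l,q,p,N$ allowed in Section 2 if and only if $x\ge1/2$, $y\ge1/2$ and $2x+y\ge2$.*

**Remark 1.** By Proposition 1, the members of $\mathcal P_0$ satisfy QIL's Assumption 1 for every $c_1<1/l$, and their Assumption 3 at every order. Their Assumption 2 is vacuous here, since all arms are competitive. Corollary 1 therefore remains true when these conditions are added to $\mathcal P$.

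## 6. Discussion

Without a margin, a lower sparse eigenvalue on the competitive regions does not improve the order of the minimax regret when $l\le1/c_*$. It does so for large $l$, but it does not in general give the rate $\sqrt{lqN\log p}$. The obstruction is that many small coefficient errors can add up on the small, unknown group of users for whom an arm is optimal.

Some questions remain open. We do not know whether the factor $(\log l)^{1/4}$ is necessary. Our lower bound does not cover moderate $p$, or classes in which only a few of the arms can be competitive. We also do not know whether the middle rate can be attained in polynomial time.

## References

Abe, N. and Long, P. M. (1999), Associative reinforcement learning using linear probabilistic concepts, *in* 'International Conference on Machine Learning'.

Bastani, H. and Bayati, M. (2020), 'Online decision making with high-dimensional covariates', *Operations Research* **68**, 276–294.

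Cesa-Bianchi, N. and Lugosi, G. (2006), *Prediction, Learning, and Games*, Cambridge University Press.

Flynn, H., Olkhovskaya, J. and Rognon-Vael, P. (2025), 'Sparse nonparametric contextual bandits', arXiv:2503.16382.

Foster, D. J. and Rakhlin, A. (2020), Beyond UCB: Optimal and efficient contextual bandits with regression oracles, *in* 'International Conference on Machine Learning'.

Freund, Y., Schapire, R. E., Singer, Y. and Warmuth, M. K. (1997), Using and combining predictors that specialize, *in* 'ACM Symposium on Theory of Computing'.

Goldenshluger, A. and Zeevi, A. (2013), 'A linear response bandit problem', *Stochastic Systems* **3**, 230–261.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010), 'Detection boundary in sparse regression', *Electronic Journal of Statistics* **4**, 1476–1526.

Lee, H., Hwang, T. and Oh, M. (2025), Lasso bandit with compatibility condition on optimal arm, *in* 'International Conference on Learning Representations'.

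Liu, J. and Song, Y. (2025), 'Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits', arXiv:2505.17400.

Marinov, T. and Zimmert, J. (2021), The Pareto frontier of model selection for general contextual bandits, *in* 'Advances in Neural Information Processing Systems'.

Pisier, G. (1981), 'Remarques sur un résultat non publié de B. Maurey', *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Qian, W., Ing, C.-K. and Liu, J. (2024), 'Adaptive algorithm for multi-armed bandit problem with high-dimensional covariates', *Journal of the American Statistical Association* **119**.

Ren, Z. and Zhou, Z. (2024), 'Dynamic batch learning in high-dimensional sparse linear contextual bandits', *Management Science* **70**; arXiv:2008.11918.

Vovk, V., Takemura, A. and Shafer, G. (2005), Defensive forecasting, *in* 'International Workshop on Artificial Intelligence and Statistics'.

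Wang, Y., Chen, Y., Fang, E. X., Wang, Z. and Li, R. (2020), 'Nearly dimension-independent sparse linear bandit over small action spaces via best subset selection', arXiv:2009.02003.

---

# Supplement

## A. Proofs of main propositions and theorems

The four lemmas used below are stated and proved in Supplement B.

### A.1. Proof for Section 2.3

**Proof of Proposition 1.** Choose $c_0$ so that $2\sqrt\rho\le1/600$. Then $\|\mathbf X\|_\infty\le1$. By (2) and (3),

$$(\vartheta md)^2\le\frac{d^2l^2\log M}{2400^2N}\le\frac1{16}.$$

Since $\|\boldsymbol\beta_i\|_1=2\vartheta md$ and $dm\le q$, we have $\boldsymbol\beta_i\in\Theta$.

For fixed parameters, $f_1(\mathbf X),\dots,f_l(\mathbf X)$ are i.i.d. with a continuous distribution. Hence there are almost surely no ties, and $P(\mathbf X\in\mathcal T_i)=1/l$.

*The terms $F_i$.* Let $\mathcal A_i$ be the event that $i$ is the only active arm and $F_i\ge\Delta/2$. A sum of $d$ independent signs is symmetric and has fourth moment at most $3d^2$. By the Paley–Zygmund inequality, it is at least $\sqrt d/2$ with probability at least $3/32$. Thus

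$$P(\mathcal A_i)\ge\frac1l\Big(1-\frac1l\Big)^{l-1}\frac3{32}\ge\frac1{30l}.$$

Given any values of the labels, $\max_iF_i$ has nonnegative mean. When exactly one arm is active, $\max_iF_i$ is itself nonnegative, because $l\ge2$. Therefore

$$\mathrm E\max_iF_i\ge\frac\Delta2\sum_iP(\mathcal A_i)\ge\frac\Delta{60}.$$

*The terms $G_i$.* Put $G^*=\max_i|G_i|$. If $m=q$, then $d=1$ and $G^*\le\rho\Delta$. Otherwise $m\ge\rho\sqrt l$, and each $G_i$ is sub-Gaussian with variance proxy

$$\vartheta^2\rho^2dm=\rho^2\Delta^2/m\le\rho\Delta^2/\sqrt l.$$

The sub-Gaussian maximal inequality then gives $\mathrm EG^*\le\Delta\{2\rho\log(2l)/\sqrt l\}^{1/2}$. In both cases $\mathrm EG^*\le2\sqrt\rho\,\Delta\le\Delta/600$.

*Eigenvalues.* Let $\mathcal C=\{G^*<\Delta/4\}$. Markov's inequality gives $P(\mathcal C^c)\le1/12$. On $\mathcal A_i\cap\mathcal C$, arm $i$ is strictly optimal.

Fix a unit vector $\mathbf v$. We have $\mathrm E(\mathbf v^T\boldsymbol\xi)^2=1/3$ and $\mathrm E(\mathbf v^T\boldsymbol\xi)^4\le1/3$. By the Cauchy–Schwarz inequality,

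$$\mathrm E\{(\mathbf v^T\boldsymbol\xi)^21_{\mathcal C}\}\ge\tfrac13-\big(\tfrac13\cdot\tfrac1{12}\big)^{1/2}=\tfrac16.$$

Both $\mathcal A_i$ and $\mathbf v^T\mathbf X-\rho\mathbf v^T\boldsymbol\xi/2$ depend only on the labels and signs. The event $\mathcal C$ depends only on $\boldsymbol\xi$ and is invariant under $\boldsymbol\xi\mapsto-\boldsymbol\xi$. The cross term in $\mathrm E\{(\mathbf v^T\mathbf X)^21_{\mathcal A_i\cap\mathcal C}\}$ therefore vanishes, and

$$\mathbf v^T\Sigma_i\mathbf v\ge l\,P(\mathcal A_i)\,\frac{\rho^2}4\cdot\frac16\ge\frac{\rho^2}{720}>c_*.$$

*The size of $\Delta$.* We have $dm\ge q/2$ and $\min(q,\rho\sqrt l)\le m\le2\max(1,\rho\sqrt l)$. Hence

$$\Delta^2\ge c\,\frac{lq\log M}N\min\Big\{\frac m{\rho^2},\frac lm\Big\}\ge c\,\frac{lq\log p}N\min\Big\{l,\frac{\sqrt l}\rho,\frac q{\rho^2}\Big\}.$$

Substituting $\rho^2=1000c_*$ gives $N\Delta\ge c\underline\Psi$. □

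### A.2. Proofs for Section 5.1

**Proof of Proposition 2.** Let $\mathcal G_i$ be the event in Lemma 1. Apply that lemma to a global expert within $\ell_1$ distance $1/N$ of $\boldsymbol\beta_i$. For all $n\le N+1$,

$$\sum_{s\in\mathcal B_{i,n}}\{f_i(\mathbf X_s)-\hat y_{i,s}\}^2\le\frac{10}N+160(4L+3H)\le1200H.\tag{A.1}$$

Suppose that stage $k$ begins at visit $n$, and put $\boldsymbol\delta=\tilde{\boldsymbol\beta}_{i,k}-\boldsymbol\beta_i$. The pilot fits the forecasts at least as well as $\boldsymbol\beta_i$ does. The triangle inequality and (A.1) thus give

$$\sum_{s\in\mathcal B_{i,n}}(\mathbf X_s^T\boldsymbol\delta)^2\le4800H.$$

Since $\|\boldsymbol\delta\|_0\le2q$ and $\|\boldsymbol\delta\|_1\le2$, Lemma 2 yields

$$\|\boldsymbol\delta\|_1^2\,\Phi_{i,n}\le9600H+72H\le10^4H.$$

As $\Phi_{i,n}\ge4^kH$, we obtain $\|\boldsymbol\delta\|_1\le r_k$. At every visit $n$ of this stage, therefore,

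$$f_i(\mathbf X_n)-2r_k\le\mathbf X_n^T\tilde{\boldsymbol\beta}_{i,k}-r_k\le f_i(\mathbf X_n).\tag{A.2}$$

By the second inequality, $\hat f_{i,n}$ is at least as close to $f_i(\mathbf X_n)$ as $\hat y_{i,n}$ is. The remaining claim follows from (A.1). □

**Proof of Proposition 3.** Work on $\mathcal G_i$ and fix a stage $k$ that the arm reaches. If $\tau_k\ge2r_k$, the first inequality in (A.2) gives $e_{i,n}=0$ throughout the stage. Since $\tau_k/r_k=(3/2)^{K-k}\tau/r_K$, this covers all stages when $\tau\ge2r_K$.

Suppose now that $\tau_k<2r_k$. Apply Lemma 3 with $\boldsymbol\delta=\boldsymbol\beta_i-\tilde{\boldsymbol\beta}_{i,k}$, $r=r_k$, $s=s_k$ and $t=\tau_k/2$. Use the covariates at which arm $i$ is chosen in stage $k$, and let the sums below run over those visits. Truncation to $[-1,1]$ cannot increase an error. Hence some local expert $a$ satisfies

$$\sum\big(|f_i(\mathbf X_n)-g_{a,n}|-\tau_k/2\big)_+^2\le\frac{N\tau_k^2}{16^{K-k}l^2}=\frac{N\tau^2}{l^2}\Big(\frac9{16}\Big)^{K-k}.$$

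Lemma 1 holds for all experts simultaneously, so $a$ may depend on the data. Also, $|\mathcal U_k|\le(2p+1)^{s_k}$ gives $\log(N^3/\pi_a)\le7s_kL$. Since $\hat f_{i,n}\ge\hat y_{i,n}$, we obtain

$$\sum e_{i,n}^2\le\frac{10N\tau^2}{l^2}\Big(\frac9{16}\Big)^{K-k}+1120\,s_kL.$$

The quantity rounded up in the definition of $s_k$ exceeds one, so

$$s_k\le16(r_K/\tau)^2(4/9)^{K-k}\log(16^{K-k}l^2).$$

Summing over $k$ proves the claim. □

**Proof of Proposition 4.** Fix a visit and omit its index. Write $*$ for the optimal arm, and put $\Lambda_i=U_{\hat I}-U_i$. Then

$$f_*-f_I=(f_*-U_*)-\Lambda_*+\Lambda_I+B_I+(\hat f_I-f_I).\tag{A.3}$$

The allocation rule gives $p_{\hat I}\ge1/l$. Hence $1/p_i\le l+\gamma\Lambda_i$ for every $i$, and $\sum_ip_i\Lambda_i\le l/\gamma$. Moreover,

$$f_*-U_*\le e_*+\tau_{k_*}-B_*,\qquad e_*\le\frac\gamma4p_*e_*^2+\frac1{\gamma p_*}\le\frac\gamma4p_*e_*^2+\frac l\gamma+\Lambda_*.$$

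The stages and the weights in (6) are determined by the past, which is independent of the current covariate. Every $\mathbf v\in\mathcal V$ has $\|\mathbf v\|_2^2\ge1/(2q)$. For each competitive arm, Assumption 2 therefore gives

$$\mathrm E(z_i\mid\text{past},\ \mathbf X\in\mathcal T_i)\ge\kappa,\qquad \mathrm E(B_i\mid\text{past},\ \mathbf X\in\mathcal T_i)\ge\tau_{k_i}.$$

By Assumption 1, it follows that $\mathrm E(\tau_{k_*}-B_*)\le0$. Take expectations in (A.3), use $\mathrm E(p_*e_*^2)\le\mathrm E(e_I^2)$, and sum over visits:

$$\mathrm E(R_N)\le\frac{2lN}\gamma+\frac{\gamma D}4+\mathrm E\sum_nB_{I_n,n}+\mathrm E\sum_n|\hat f_{I_n,n}-f_{I_n}(\mathbf X_n)|.\tag{A.4}$$

During a stage $k<K$, the scores that an arm accumulates sum to at most $3\cdot4^kH+1\le4^{k+1}H$. If $K\ge1$, then $\kappa N/(lH)\ge3$, and so $4^K\le4\kappa N/(3lH)$. The bonuses of chosen arms in stages before the last thus total at most

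$$\frac{l\tau H}\kappa\sum_{k<K}3^{K-k}4^{k+1}\le\frac{12\cdot4^Kl\tau H}\kappa\le16N\tau.$$

If $K=0$, there are no such stages. Bonuses of chosen arms in the last stage total at most $N\tau$.

Finally, each arm's sum of squared errors is at most $4N$. By Proposition 2, its expectation is at most $1200H+8/N^2\le1201H$. By the Cauchy–Schwarz inequality, the last term of (A.4) is at most $35\sqrt{lNH}$. □

**Proof of Proposition 5.** Put

$$n_0=\lceil600N/l\rceil,\qquad n_1=\lceil600n_0/l\rceil,\qquad\epsilon=l\sqrt{q\log M}\,M^{-1/8}.$$

Since $lq\ge2$, we can choose $C_0$ in (2) so that $4l\sqrt q\,\epsilon\le1/600$. Since $N\ge l^2$, we have $n_0\le1200N/l$ and $n_1\le1200^2N/l^2$. Thus (3) gives

$$n_0(\vartheta\rho)^2\le\tfrac14\log M,\qquad n_1(\vartheta m)^2\le\tfrac14\log M.\tag{A.5}$$

*Step 1: three experiments.* Fix an arm $i$, and let $A_n$ indicate that it is active at visit $n$. Let $\nu_i$ be the first visit at whose end the arm has been chosen $n_0$ times in total, or $n_1$ times while active. Set $\nu_i=\infty$ if this never happens. Define

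$$\chi_n=1\{I_n=i,\ n\le\nu_i\},\qquad\Gamma_i=\sum_n\chi_nF_{i,n},\qquad\mathcal E_i=\Big\{\sum_n\chi_nA_n=n_1\Big\}.$$

On every path, $\sum_n\chi_n\le n_0$ and $\sum_n\chi_nA_n\le n_1$.

We consider three experiments in which the other arms behave as usual. At every visit a sign $Y_n$ is drawn, and it is given to the algorithm as its reward if $I_n=i$. In the three experiments, its conditional mean is respectively

$$\chi_n(F_{i,n}+G_{i,n}),\qquad\chi_nF_{i,n},\qquad0.$$

Denote their laws by $P_1,P_2,P_3$. The first experiment agrees with the bandit through visit $\nu_i$. So $\Gamma_i$ and $1_{\mathcal E_i}$ have the same laws under $P_1$ as in the bandit.

Let $\omega_n$ contain all latent variables of user $n$. Include in it independent uniform variables that generate the algorithm's randomization and the other arms' rewards. Write $\theta_{-i}$ for the other arms' parameters. Then $I_n$ is a function of $\theta_{-i}$, $\omega_1,\dots,\omega_n$ and $Y_1,\dots,Y_{n-1}$.

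*Step 2: removing the positions.* Apply Lemma 4 with:

- side information $\zeta=(\theta_{-i},\sigma_i,(b_{iu})_u)$;
- the $dm$ hidden indices $j_{iuv}$;
- variables $W_{n,(u,v),j}$ equal to $\xi_{(i,\sigma_i,u,b_{iu},v,j)}$ at visit $n$;
- $\alpha=\vartheta\rho$, baseline $\mu_n=\chi_nF_{i,n}$, indicator $\chi_n$ and budget $n_0$.

The conditions of the lemma follow from (4) and (A.5). It shows that the laws of $(\zeta,(\omega_n,Y_n)_n)$ under $P_1$ and $P_2$ differ in total variation by at most $\vartheta\rho\sqrt{Nq}\,M^{-1/8}\le\epsilon$.

These variables determine $\mathcal E_i$ and $\Gamma_i$. Also $|\Gamma_i|\le N\vartheta md\le N\Delta\sqrt q$. Hence

$$P_1(\mathcal E_i)\le P_2(\mathcal E_i)+\epsilon,\qquad \mathrm E_1\Gamma_i\le \mathrm E_2\Gamma_i+2N\Delta\sqrt q\,\epsilon.\tag{A.6}$$

*Step 3: removing the blocks.* Apply Lemma 4 again, with:

- side information $\zeta=(\theta_{-i},\sigma_i)$;
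- the $d$ hidden indices $b_{iu}$;
- variables $W_{n,u,b}$ equal to $Z_{iub}$ at visit $n$;
- $\alpha=\vartheta m$, baseline $0$, indicator $\chi_nA_n$ and budget $n_1$.

The conditions again follow from (4) and (A.5). The event $\mathcal E_i$ is still determined by $(\zeta,(\omega_n,Y_n)_n)$. Since $\vartheta m\sqrt{Nd}\,M^{-1/8}\le\epsilon$, the lemma gives

$$P_2(\mathcal E_i)\le P_3(\mathcal E_i)+\epsilon,\qquad \mathrm E_2\Gamma_i\le N\Delta M^{-1/8}\le N\Delta\epsilon.\tag{A.7}$$

*Step 4: the label is rarely found.* Under $P_3$, the choices and the users' labels are jointly independent of $\sigma_i$. Among the first $n_0$ choices of arm $i$, the expected number at which it is active is therefore at most $n_0/l$. Markov's inequality gives

$$P_3(\mathcal E_i)\le\frac{n_0}{ln_1}\le\frac1{600}.$$

Together with (A.6) and (A.7), this shows that in the bandit

$$P(\mathcal E_i)\le\frac1{600}+2\epsilon,\qquad \mathrm E\Gamma_i\le3N\Delta\sqrt q\,\epsilon.$$

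If $\nu_i\le N$, then either $\mathcal E_i$ occurs or arm $i$ is chosen at least $n_0$ times. At most $N/n_0\le l/600$ arms can be chosen that often. Thus

$$\sum_iP(\nu_i\le N)\le l\Big(\frac2{600}+2\epsilon\Big).$$

Given the parameters and the past, $|F_{i,n}|$ has mean at most $\Delta/l$. The event $\{n>\nu_i\}$ is determined by the parameters and the past. Consequently,

$$\mathrm E\sum_nF_{I_n,n}\le\sum_i\Big\{\mathrm E\Gamma_i+\frac{N\Delta}lP(\nu_i\le N)\Big\}\le N\Delta\Big(\frac2{600}+4l\sqrt q\,\epsilon\Big)\le\frac{N\Delta}{200}.\qquad\square$$

### A.3. Proofs for Sections 5.2 and 5.3

**Proof of Theorem 1.** We have $\sqrt{lNH}\le C\Psi$ and $N\tau\le600\Psi$. By Proposition 4 and the choice of $\gamma$, it suffices to prove $D\le C\Psi^2/(lN)$.

Since $e_{i,n}\le2$, the contribution of arm $i$ on $\mathcal G_i^c$ is at most $8/N^2$. These contributions sum to at most $3\le C\Psi^2/(lN)$. It remains to bound the contributions on the events $\mathcal G_i$, according to which term attains the minimum in (1).

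If the first term does, Proposition 2 bounds them by $1200lH=1200\Psi^2/(lN)$. In the other cases, $\tau=600\Psi/N$.

If the third term does, then $\tau=600\{lq^2L/(c_*N)\}^{1/2}\ge2r_K$ by (5). The contributions vanish by Proposition 3.

If the second term does, then $\Psi^4=l^3q^2N^2L^2(\log l)/c_*$. Proposition 3 and (5) bound the contributions by

$$C\Big\{\frac{l\,r_K^2L\log l}{\tau^2}+\frac{N\tau^2}l\Big\}\le C\Big\{\frac{l^2q^2NL^2\log l}{c_*\Psi^2}+\frac{\Psi^2}{lN}\Big\}\le\frac{C\Psi^2}{lN}.\qquad\square$$

**Proof of Theorem 2.** Under the uniform prior on $\mathcal P_0$, Propositions 1 and 5 give

$$\mathrm E(R_N)\ge N\,\mathrm E\max_iF_i-2N\,\mathrm E\max_i|G_i|-\mathrm E\sum_nF_{I_n,n}\ge N\Delta\Big(\frac1{60}-\frac1{300}-\frac1{200}\Big)=\frac{N\Delta}{120}.$$

Some member has expected regret at least this average. The last inequality in (4) completes the proof. □

**Proof of Corollary 1.** Part (a) follows from the two theorems, because $\log p\le L\le A\log p$.

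For sufficiency in (b), Theorem 1 gives the exponent pairs $(3/4,1/2)$ and $(1/2,1)$. Weighted geometric means of these two bounds give the segment between them. Every pair satisfying the three inequalities dominates a point of that segment coordinatewise.

For necessity, apply Theorem 2 with $N=p$ large enough for (2). Taking $q=1$ and $l\to\infty$ forces $x\ge1/2$. Taking $l=2$ and $q\to\infty$ forces $y\ge1/2$. Taking $l=q^2\to\infty$ forces $2x+y\ge2$. □

## B. Ancillary lemmas and proofs

The first lemma is an oracle inequality for errors beyond a tolerance.

**Lemma 1.** *Fix an arm $i$. With probability at least $1-2N^{-3}$, every expert $a$ and every $n\le N+1$ satisfy*

$$\sum_s\big(|f_i(\mathbf X_s)-\hat y_{i,s}|-2t_a\big)_+^2\le10\sum_s\big(|f_i(\mathbf X_s)-g_{a,s}|-t_a\big)_+^2+160\log\frac{N^3}{\pi_a}.$$

*Both sums run over the visits in $\mathcal B_{i,n}$ at which $a$ is awake.*

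*Proof.* Put $d_s=f_i(\mathbf X_s)-\hat y_{i,s}$, so that $|d_s|\le2$ and $|h_{a,s}|\le2$. Condition on the past, $\mathbf X_s$ and $I_s$. The multiplier of $w_a$ then has mean at most

$$\exp\{h_{a,s}d_s/10-h_{a,s}^2/25\}\le1+h_{a,s}d_s/10.$$

Here we used the sub-Gaussian condition and the inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$. By (7), $\sum_aw_ah_{a,s}=0$. Hence $\sum_aw_a$ is a nonnegative supermartingale. So is

$$\sum_a\pi_a\exp\Big\{-\sum_{s<n}\big(h_{a,s}\varepsilon_{i,s}/10+h_{a,s}^2/200\big)\Big\}.$$

Both start at values at most one. By Ville's inequality, with probability at least $1-2N^{-3}$ neither ever exceeds $N^3$. On this event, multiply their $a$th terms and take logarithms to obtain

$$\sum_{s<n}\big(h_{a,s}d_s-h_{a,s}^2/2\big)\le20\log(N^3/\pi_a).\tag{B.1}$$

At a visit counted in the lemma, write $h=h_{a,s}$ and $\eta=(|f_i(\mathbf X_s)-g_{a,s}|-t_a)_+$. Soft thresholding gives $h(g_{a,s}-\hat y_{i,s})=h^2+t_a|h|$. Therefore

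$$hd_s\ge h^2-|h|\eta\ge\tfrac34h^2-\eta^2.$$

At all other visits $h_{a,s}=0$. By (B.1),

$$\sum h^2\le4\sum\eta^2+80\log(N^3/\pi_a).$$

Finally, $(|d_s|-2t_a)_+\le|h|+\eta$, and $(|h|+\eta)^2\le2h^2+2\eta^2$. Summing proves the lemma. □

**Lemma 2.** *For every $i$, every $n\le N+1$ and every $\boldsymbol\delta$ with $\|\boldsymbol\delta\|_0\le2q$,*

$$\sum_{s\in\mathcal B_{i,n}}(\mathbf X_s^T\boldsymbol\delta)^2\ge\|\boldsymbol\delta\|_1^2\,(\Phi_{i,n}/2-9H).$$

*Proof.* We have $e^{-x}\le1-x/2$ on $[0,1]$. A choice of arm $i$ at visit $s$ therefore multiplies the denominator in (6) by at most $e^{-z_{i,s}/2}$. The denominator starts at $|\mathcal V|$ and is at least each of its terms. Thus every $\mathbf v\in\mathcal V$ satisfies

$$\sum_{s\in\mathcal B_{i,n}}(\mathbf v^T\mathbf X_s)^2\ge(\Phi_{i,n}-H)/2-6H.$$

For $\boldsymbol\delta\ne\mathbf 0$, choose $\mathbf v$ within $\ell_1$ distance $1/N$ of $\boldsymbol\delta/\|\boldsymbol\delta\|_1$. Replacing $\mathbf v$ by that vector changes each summand by at most $2/N$. The sum changes by at most $2\le2H$, which proves the claim. □

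The next lemma is Maurey's argument, applied to a thresholded loss.

**Lemma 3.** *Let $r>0$, $\|\boldsymbol\delta\|_1\le r$ and $t\ge0$, and let $s\ge1$ be an integer. For any collection of at most $N$ points $\mathbf x_n\in[-1,1]^p$, some average $\mathbf u$ of $s$ vectors from $\{\mathbf 0,\pm r\mathbf e_1,\dots,\pm r\mathbf e_p\}$ satisfies*

$$\sum_n\big(|\mathbf x_n^T(\mathbf u-\boldsymbol\delta)|-t\big)_+^2\le\frac{4Nr^2}s\,e^{-st^2/(2r^2)}.$$

*Proof.* Draw $r\operatorname{sign}(\delta_j)\mathbf e_j$ with probability $|\delta_j|/r$, and $\mathbf 0$ with the remaining probability. Let $\mathbf u$ be the average of $s$ independent draws, so that $\mathrm E\mathbf u=\boldsymbol\delta$. By Hoeffding's inequality, each summand has expectation at most

$$\int_0^\infty4w\,e^{-s(t+w)^2/(2r^2)}\,dw\le\frac{4r^2}s\,e^{-st^2/(2r^2)}.$$

Some realization of the sum is no larger than its expectation. □

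The last lemma shows that a weak sparse signal remains hidden even when the agent selects observations after seeing their covariates. Its setting is as follows.

Let $J_1,\dots,J_T$ be independent and uniform on $[M]$, and let $\zeta$ be side information independent of them. At each visit $n\le N$, a random element $\omega_n$ is drawn from a fixed law, independently of $J$, $\zeta$ and the past.

The variables $W_{n,u,j}\in[-1,1]$, for $u\in[T]$ and $j\in[M]$, are functions of $(\zeta,\omega_n)$. Given $\zeta$, they are independent and centered.

Let $\mathcal H_n$ be generated by $\zeta$ and $(\omega_s,Y_s)_{s\le n}$. A baseline $\mu_n\in[-1/4,1/4]$ and an indicator $\chi_n\in\{0,1\}$ are given functions of $(\mathcal H_{n-1},\omega_n)$, with $\sum_n\chi_n\le\bar n$ on every path. Finally, a sign $Y_n$ is drawn with conditional mean

$$\mu_n+\alpha\chi_nV_n,\qquad V_n=\sum_{u=1}^TW_{n,u,J_u}.$$

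Write $P^\alpha$ for the law of $(\zeta,(\omega_n,Y_n)_{n\le N})$, with $J$ integrated out.

**Lemma 4.** *If $\alpha\ge0$, $\alpha T\le1/4$ and $\bar n\alpha^2\le(\log M)/4$, then*

$$\mathrm{TV}(P^\alpha,P^0)\le\alpha\sqrt{NT}\,M^{-1/8},\qquad \mathrm E\sum_n\alpha\chi_nV_n\le N\alpha\sqrt T\,M^{-1/8}.$$

*Proof.* Consider two laws on $\{-1,1\}$ with means $x$ and $y$, where $|y|\le1/2$. The chi-square divergence of the first from the second is

$$\frac{(x-y)^2}{1-y^2}\le2(x-y)^2.\tag{B.2}$$

This also bounds their Kullback–Leibler divergence.

We first show that no single index can be guessed. Fix $u$, and condition on $\zeta$ and all indices other than $J_u$. Let $Q_j$ be the law of the observations when $J_u=j$. Let $Q$ be their law when the $u$th term is deleted from every $V_n$. Under $Q$, all conditional means lie in $[-1/2,1/2]$.

Let $\mathcal L_n$ be the likelihood ratio of $Q_j$ to $Q$ through visit $n$. By (B.2), $\mathcal L_n^2\exp(-2\alpha^2\sum_{s\le n}\chi_s)$ is a $Q$-supermartingale. Hence

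$$\mathrm E_Q\mathcal L_N^2\le e^{2\alpha^2\bar n}\le M^{1/2}.$$

For any $\mathcal H_N$-measurable guess $\hat J$, two applications of the Cauchy–Schwarz inequality give

$$\frac1M\sum_jQ_j(\hat J=j)\le\frac{M^{1/4}}M\sum_jQ(\hat J=j)^{1/2}\le M^{-1/4}.$$

Averaging over the conditioning gives $P(\hat J=J_u)\le M^{-1/4}$.

Now fix $n$ and put $\varpi_{u,j}=P(J_u=j\mid\mathcal H_{n-1})$. Taking $\hat J$ to be a posterior mode shows that

$$\mathrm E\sum_j\varpi_{u,j}^2\le \mathrm E\max_j\varpi_{u,j}\le M^{-1/4}.$$

Since $\omega_n$ is independent of $(J,\mathcal H_{n-1})$,

$$\bar V_n:=\mathrm E(V_n\mid\mathcal H_{n-1},\omega_n)=\sum_{u,j}\varpi_{u,j}W_{n,u,j}.$$

Given $\mathcal H_{n-1}$, the $W_{n,u,j}$ are independent and centered, with variances at most one. Thus $\mathrm E\bar V_n^2\le TM^{-1/4}$. The second claim follows from $\mathrm E(\chi_nV_n)=\mathrm E(\chi_n\bar V_n)\le\sqrt T\,M^{-1/8}$.

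Given $(\mathcal H_{n-1},\omega_n)$, the sign $Y_n$ has mean $\mu_n+\alpha\chi_n\bar V_n$ under $P^\alpha$ and mean $\mu_n$ under $P^0$. The chain rule and (B.2) give

$$\mathrm{KL}(P^\alpha\,\|\,P^0)\le2\alpha^2NT\,M^{-1/4}.$$

Pinsker's inequality proves the first claim. □
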